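# Sharp Generalization Bounds via Local Robustness on Fixed and Model-Dependent Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustness-based bound controls the risk of a trained model by its training loss, a robustness term and an uncertainty term. Nuhu et al. recently split the robustness term over stable and unstable clusters. They kept the uncertainty term of Kawaguchi et al., which charges each occupied cluster a factor $\sqrt{\ln K}$, where $K$ is the total number of clusters. That term also requires clusters fixed before training, and we show that their bound can fail otherwise. We prove two replacements. For fixed clusters, our uncertainty term weights the ranked cluster losses by Gaussian quantiles. At the usual confidence levels it improves the previous term on every sample. It allows infinitely many clusters, and its leading part is asymptotically attained, constant included. Our second bound lets the trained model choose its clusters from a hierarchy of unlimited depth. Its cost is linear in the number of occupied clusters, has no logarithmic factor, and is attained up to a factor of three.

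## 1. Introduction

Deep classifiers are increasingly used where errors are costly, so guarantees on their true error are needed. Algorithmic robustness gives such guarantees without measuring the size of the model class. Xu and Mannor [1] divide the sample space into $K$ clusters and bound the generalization gap by two terms. The robustness term measures how much the loss varies within a cluster. The uncertainty term, of order $\sqrt{K/n}$ for $n$ samples, accounts for the difference between cluster frequencies and cluster probabilities.

Both terms have since been refined. Kawaguchi et al. [2] replaced $K$ by $T\ln K$, where $T$ is the number of clusters that contain training data. Than et al. [3] localized the robustness term. Nuhu et al. [4] divided it between stable and unstable clusters, and proposed a similar division of the uncertainty term as future work.

Despite this progress, the uncertainty term is still that of [2], and it is not small: it contributes about $0.3$ to the ImageNet bounds in [4]. Its proof also needs clusters that are independent of the sample, whereas stability is a property of the trained model. Adaptive partitions were already suggested in [1] as an open direction.

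The contributions of this paper are the following.

- For fixed clusters, we prove the main theorem of [4] with a smaller uncertainty term (Theorem 4). It improves on both the term of [2] and the term obtained from the dimension-free inequality of Cohen et al. [5]. It also splits into stable and unstable parts (Corollary 1).
- We show that the bound of [4] can fail for model-dependent clusters (Example 1). We prove a bound that holds simultaneously for all clusterings taken from a fixed hierarchy (Theorem 5).
- We prove matching lower bounds for both results (Theorem 6).

Section 2 recalls the existing bounds. Section 3 states the new ones and compares them with earlier work. Section 4 explains how to evaluate them, Section 5 gives numerical values, and Section 6 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2. Preliminaries

This section fixes terminology and notation, recalls the known bounds, and identifies what limits them.

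### 2.1 Terminology

**Clusters.** These are the sets $C_1,C_2,\dots$ of a finite or countable measurable partition of the sample space. A cluster is *occupied* if it contains a training sample. The clusters are *fixed* if they are chosen independently of the training set.

**Stable and unstable clusters.** In [4], a point is stable if the model is correct at that point and at its small perturbations. The stable and unstable points are then clustered separately. Our results hold for every labeling of the clusters as stable or unstable, including labelings that depend on the model and the sample.

### 2.2 Notations

The training set $\mathcal S=(z_1,\dots,z_n)$ is drawn iid from a distribution $P$ on $\mathcal Z$, and $\delta\in(0,1)$. A model $h$ has a measurable loss $\ell(h,\cdot)\ge0$ with $\phi(h)=\sup_z\ell(h,z)<\infty$. Its expected and empirical risks are $\mathcal R(h)$ and $\hat{\mathcal R}_{\mathcal S}(h)$.

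Let $K\le\infty$ count all clusters, stable and unstable together. Cluster $C_k$ contains $n_k$ samples and has probability $p_k$. Put
$$\mu_k=np_k,\qquad \alpha_k=\mathbb E[\ell(h,z)\mid z\in C_k],\qquad \epsilon_k=\sup_{z,s\in C_k}|\ell(h,z)-\ell(h,s)|.$$
Clusters of probability zero are almost surely unoccupied, and we give them $\alpha_k=0$.

The occupied clusters are indexed by $T_S$, which is the disjoint union of a stable part $\hat T_S$ and an unstable part $\widetilde T_S$. Write $T=|T_S|$, $\alpha_{\max}=\sup_k\alpha_k$ and $\alpha_0=\sup_{k\notin T_S}\alpha_k$, with $\sup\emptyset=0$. Define
$$\mathcal E(h)=\sum_{k\in\hat T_S}\frac{n_k}{n}\epsilon_k+\sum_{k\in\widetilde T_S}\frac{n_k}{n}\epsilon_k,\qquad
\Delta(h)=\mathcal R(h)-\sum_{k\in T_S}\frac{n_k}{n}\alpha_k=\frac1n\sum_k\alpha_k(\mu_k-n_k).$$
Since $\alpha_k\le\ell(h,s)+\epsilon_k$ for every $s\in C_k$,
$$\mathcal R(h)\le\hat{\mathcal R}_{\mathcal S}(h)+\mathcal E(h)+\Delta(h).\tag{1}$$
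If the loss is constant on each cluster, then $\mathcal E(h)=0$ and (1) is an equality. An *uncertainty term* is a high-probability upper bound on $\Delta(h)$.

### 2.3 Existing robustness-based bounds

Let $L=\ln(2K/\delta)$. The following inequality underlies Theorems 1 and 2 of [2].

**Theorem 1 (Kawaguchi et al. [2]).** *For fixed clusters with $K<\infty$ and a model $h$ trained on $\mathcal S$, with probability at least $1-\delta$ we have $\Delta(h)\le u_3\le u_2$, where*
$$u_3=\frac1n\sum_{k\in T_S}\Big[(\alpha_0+\sqrt2\,\alpha_k)\sqrt{Ln_k}+2L(\alpha_0+\alpha_k)\Big],\qquad
u_2=\phi(h)\Big[(\sqrt2+1)\sqrt{\tfrac{TL}{n}}+\tfrac{2TL}{n}\Big].$$

Theorems 4–6 of Than et al. [3] combine this inequality with different estimates of $\sum_k n_k\alpha_k/n$. A better bound on $\Delta(h)$ therefore improves all three. The main theorem of [4] is its combination with (1).

**Theorem 2 (Nuhu et al. [4], Theorem 5, for fixed clusters).** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*
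$$\mathcal R(h)\le\hat{\mathcal R}_{\mathcal S}(h)+\mathcal E(h)+u_3.\tag{2}$$

Another uncertainty term comes from distribution estimation. Let $\rho(x)$ be the mean absolute value of a sum of $x\ge1$ independent random signs. Then $\rho(x)\ge1$, and $\sqrt{x/2}\le\rho(x)\le\sqrt x$ by Khintchine's inequality.

**Theorem 3 (Cohen et al. [5], Lemmas 3.1 and 3.2).** *For fixed clusters, with probability at least $1-\delta$, every $h$ satisfies*
$$\Delta(h)\le\frac{\alpha_{\max}}n\sum_k(\mu_k-n_k)_+\le u_{\mathrm C}:=\alpha_{\max}\Big[\frac1n\sum_{k\in T_S}\rho(n_k)+3\sqrt{\tfrac{\ln(2/\delta)}{2n}}\Big].$$

### 2.4 Limitations and their main causes

**Worst-case treatment of every cluster.** The term $u_3$ lets all clusters deviate by $\sqrt{2L}$ standard deviations at once, although only a few do so in a typical sample. The term $u_{\mathrm C}$ avoids this, but it charges a cluster with zero loss as much as the worst cluster.

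**Dependence of the clusters on the model.** The proof in [4] assumes a fixed partition, while the stable set there is defined by the trained model. The assumption cannot be dropped.

**Example 1.** Let $\beta$ be the perturbation radius. Let the input be uniform on $[0,40n\beta]$, let the label always be $1$, and use the $0$–$1$ loss. Suppose $h$ predicts $1$ exactly at the inputs within $2\beta$ of a training input. Then $\mathcal R(h)\ge0.9$. Take the stable set as one cluster and its complement as the other. Every training point is stable and the loss vanishes on the stable set, so $\hat{\mathcal R}_{\mathcal S}(h)=\mathcal E(h)=0$. As $u_3=O(n^{-1/2})$, inequality (2) fails on every sample for large $n$.

The same model violates the computable bound of Than and Phan [6], which has no robustness term. For $100$ equal intervals and their parameters $\gamma=\alpha=2$, that bound tends to a value below $0.17$. We therefore do not use it as a baseline. Bazinet et al. [7] had already questioned the use of sample-dependent partitions in evaluating it.

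## 3. Local Uncertainty and Generalization

This section addresses the two limitations in turn. Each bound holds for all models simultaneously, so it applies to the output of any learning algorithm.

### 3.1 Ranked and model-dependent cluster bounds

Let $\bar\Phi$ be the upper tail of the standard normal law, and let $q(x)=\bar\Phi^{-1}(\min\{x,1/2\})$. With $\Lambda=\ln(4/\delta)$, define
$$T^+=\min\{K,\;T+\sqrt{2T\Lambda}+\Lambda\},\qquad
\nu_r=\max\Big\{\frac\delta4,\;r-\sqrt{2r(\Lambda+2\ln r)}\Big\},\qquad
\gamma_r=q\Big(\frac{\nu_r}{T^+}\Big).$$
The second entry of the maximum is negative for $r\le5$, and $(\Lambda+2\ln r)/r$ decreases for $r\ge3$. Hence $\nu_r$ is nondecreasing and $\gamma_r$ is nonincreasing. Also $\nu_r\le r$ and $\nu_r/r\to1$. The weight $\gamma_r$ approximates the positive part of the $r$-th largest of $T$ standard normal variables.

For $A\subseteq T_S$, sort the numbers $\alpha_k\sqrt{n_k+2}$, $k\in A$, as $b^A_1\ge b^A_2\ge\cdots$. Sort the numbers $\alpha_k$, $k\in A$, as $a_1^A\ge a_2^A\ge\cdots$. Set
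$$U(A)=\frac1n\sum_{r=1}^{|A|}\Big[\gamma_r\,b_r^A+\Big(2+\frac{\gamma_r^2}{2}\Big)a_r^A\Big].$$
Finally, let $g(0)=0$ and $g(x)=\max\{1,\sqrt{x/(2\pi)}+0.4\}$ for integers $x\ge1$.

**Theorem 4 (Ranked Uncertainty Bound).** *Let the clusters be fixed, with $K\le\infty$. Define $u_4=\min\{u_{\mathrm{rank}},u_{\mathrm{flat}}\}$, where*
$$u_{\mathrm{rank}}=U(T_S)+\alpha_0\frac{T^++\Lambda}{n},\qquad
u_{\mathrm{flat}}=\alpha_{\max}\Big[\frac1n\sum_{k\in T_S}g(n_k)+\sqrt{\tfrac{2\ln(5/\delta)}{n}}\Big].$$
*With probability at least $1-\delta$, every model $h$ satisfies $\Delta(h)\le u_4$, and hence*
$$\mathcal R(h)\le\hat{\mathcal R}_{\mathcal S}(h)+\sum_{k\in\hat T_S}\frac{n_k}{n}\epsilon_k+\sum_{k\in\widetilde T_S}\frac{n_k}{n}\epsilon_k+u_4.\tag{3}$$

Only the highest-ranked clusters receive a weight of order $\sqrt{\ln T}$. The next corollary gives the division of the uncertainty term proposed in [4].

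**Corollary 1 (Stable and Unstable Uncertainty).** *For every labeling of the clusters,*
$$u_4\le U(\hat T_S)+U(\widetilde T_S)+\alpha_0\frac{T^++\Lambda}{n}.$$
*If $A$ consists of $m\ge1$ occupied clusters containing $n_A$ samples in total, then*
$$U(A)\le\frac{\max_{k\in A}\alpha_k}{n}\Big[\sqrt{2m\lambda\,(n_A+2m)}+m(2+\lambda)\Big],\qquad\lambda=\ln\frac{C_\delta T}{m},$$
*where $C_\delta$ depends only on $\delta$.*

In particular, $U(\hat T_S)=0$ when the loss vanishes on the stable clusters. If a fixed fraction of the clusters is unstable, their logarithm $\lambda$ is a constant.

We now let the model choose the clusters themselves. Example 1 shows that this choice must be restricted in some way.

**Definition 1.** A *hierarchy* $\mathcal T$ is a countable family of measurable subsets of $\mathcal Z$, any two of which are disjoint or nested. A *$\mathcal T$-clustering* of $\mathcal S$ consists of disjoint occupied sets $C_1,\dots,C_T\in\mathcal T$ that cover $\mathcal S$. The rest of $\mathcal Z$ forms one unoccupied cluster.

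The dyadic cubes of all sizes form a hierarchy. So does a hierarchical clustering built from independent data.

**Theorem 5 (Model-Dependent Clusters).** *Let $\mathcal T$ be a hierarchy chosen independently of $\mathcal S$. With probability at least $1-\delta$, every $\mathcal T$-clustering and every model $h$ satisfy*
$$\Delta(h)\le u_5:=\sqrt{\frac{2VB}{n}}+\frac{\alpha_{\max}B}{n},\qquad V=\sum_{k=1}^T\frac{n_k}{n}\alpha_k^2,\qquad B=T\ln256+2\ln\frac2\delta.$$
*On this event, (3) holds with $u_5$ in place of $u_4$.*

The depth of the clusters, the branching of the hierarchy and the number of unoccupied sets do not enter the bound. A cluster may thus be shrunk around its training points without increasing $B$. Since $\sum_k n_k\alpha_k^2\le\sum_k n_k\alpha_k$ for the $0$–$1$ loss, we obtain the following.

**Corollary 2 ($0$–$1$ Loss).** *On the event of Theorem 5, suppose that $h$ makes no error on the stable clusters and that $\widetilde n$ training samples lie in unstable clusters. Then*
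$$\mathcal R(h)\le\frac{\widetilde n+\sqrt{2\widetilde nB}+B}{n}.$$

### 3.2 Comparison with earlier bounds

The first comparison holds for every sample and every model.

**Proposition 1.** *Let the clusters be fixed, with $2\le K<\infty$, $n\ge4$ and $\delta\le0.05$. Then:*

1. *$u_4\le u_3$, with strict inequality unless $u_3=0$;*
2. *$u_4\le u_{\mathrm C}$;*
3. *if $K\ge16$ and $\mathcal T$ is the partition itself, then $u_5\le u_2$.*

The gain can be arbitrarily large. Take $K$ equally likely clusters, with $\alpha_k=1$ on $\lceil K/\sqrt{\ln K}\rceil$ of them and $\alpha_k=0$ elsewhere, and let $n\to\infty$. Both $u_3$ and $u_{\mathrm C}$ are of order $\sqrt{K/n}$. By Corollary 1, $u_4$ is smaller by a factor of order at least $\sqrt{\ln K/\ln\ln K}$.

**Theorem 6 (Tightness).** *Fix $\delta,\eta\in(0,1)$. There is $K_0$ with the following properties.*

*(a) Take any $P$ and any finite partition into $K\ge K_0$ clusters of positive probability. For all large $n$, the following holds with probability at least $1-\eta$. For every sequence $b_1\ge\dots\ge b_K\ge0$ there is a loss $\ell(h,\cdot)$, constant on each cluster, such that $b^{T_S}_r\le b_r$ for all $r$ and*
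$$\mathcal R(h)-\hat{\mathcal R}_{\mathcal S}(h)\ \ge\ \frac{1-\eta}{n}\sum_{r=1}^K\gamma_rb_r\ \ge\ (1-\eta)^2u_4.$$

*(b) Let $P$ be uniform on $[0,1)$, let $\mathcal T$ consist of the dyadic intervals, and let $T\ge K_0$. For all large $n$, with probability at least $1-\eta$, there are a $\mathcal T$-clustering that partitions $[0,1)$ into $T$ intervals and a loss equal to the indicator of one of them such that*
$$\mathcal R(h)-\hat{\mathcal R}_{\mathcal S}(h)\ge u_5/3>u_3,$$
*where $u_3$ is computed with $K=T$.*

Part (a) shows that $\frac1n\sum_r\gamma_rb_r$ is asymptotically the smallest valid term that is a nondecreasing function of the sorted sequence $(b_r)$. Part (b) shows that the two theorems must differ. Once the model chooses the clusters, $B$ must grow linearly in $T$ even if only one cluster is unstable.

Several ingredients have precedents. Gaussian quantile weights on sorted coordinates appear in the SLOPE estimator [8]. The constant $1/\sqrt{2\pi}$ in $g$ is known from the expected total variation error on finite alphabets [9]. Negative association was used for the mass of unoccupied clusters in [10].

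The closest precedents for Theorem 5 are bounds for decision trees. Scott and Nowak [11] charge each leaf a code length that grows with its depth, and Gey [12] charges for every leaf of the pruned tree. Our recursion over the tree resembles context-tree weighting [13]. The new step is that a split costs nothing unless both of its parts are occupied.

## 4. Implementation of the Bounds

The terms $u_4$ and $u_5$ are nondecreasing in each $\alpha_k$, so upper bounds on the $\alpha_k$ suffice. For an occupied cluster one may use its average training loss plus $\epsilon_k$, and for any cluster one may use $\phi(h)$. As in earlier work, a rigorous guarantee needs a true upper bound on $\epsilon_k$, such as a local Lipschitz bound. A maximum over finitely many points only estimates $\epsilon_k$ from below.

To apply Theorem 5, start at the top of the hierarchy. Split the occupied sets on which the model is not stable, and discard the unoccupied parts. Any stopping rule is allowed, including direct minimization of the bound.

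Given the counts and the bounds on the $\alpha_k$, computing $u_4$ takes $O(T\log T)$ operations and computing $u_5$ takes $O(T)$.

## 5. Numerical Comparison

Table 1 evaluates the formulas at the scale used in [4]; it is not an experiment on trained networks. We take $\delta=0.01$ and $K=T=10^4$, with $128$ samples per cluster, so $n=1.28\times10^6$. We set $\alpha_k=1$ on $m$ unstable clusters and $\alpha_k=0$ elsewhere.

**Table 1.** Uncertainty terms. Only $u_5$ is valid for model-dependent clusters.

| $m$ | $u_2$ [2] | $u_3$ [2, 4] | $u_{\mathrm C}$ [5] | $u_4$ | $u_5$ |
|---|---|---|---|---|---|
| 200 | 1.04 | 0.0141 | 0.075 | ≤ 0.0072 | 0.085 |
| 2,000 | 1.04 | 0.141 | 0.075 | ≤ 0.038 | 0.175 |
| 10,000 | 1.04 | 0.703 | 0.075 | ≤ 0.042 | 0.338 |

In each row, $u_4$ is more than 40% below the best earlier term. In the last row it is over sixteen times smaller than the term used in [4].

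## 6. Conclusion

We replaced the uncertainty term of the stable/unstable cluster bound by a smaller one whose leading part is asymptotically attained. We also proved a bound for clusters that the trained model selects from a hierarchy, a setting in which the earlier term is invalid.

The results have limitations. The robustness term is unchanged, and certifying it for large networks remains difficult. Theorem 5 does not cover clusters built in a feature space learned from the same sample. The lower bounds are asymptotic, and Theorem 6(a) concerns terms that depend on the sorted sequence $(b_r)$. Finding the best constant in place of $\ln256$ is left open.

## Appendix A. Proofs of Theorems 4 and 5, Corollary 1 and Proposition 1

### A.1 Standard tools

For $x,\mu\ge0$ define
$$D(x,\mu)=\sup_{s\ge0}\{(1-e^{-s})\mu-sx\}.$$
This equals $\mu$ for $x=0$, equals $\mu-x-x\ln(\mu/x)$ for $0<x<\mu$, and vanishes for $x\ge\mu$. By its definition, $D$ is nonincreasing in $x$ and subadditive in $(x,\mu)$. Moreover,
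$$\mu\le x+\sqrt{2xD(x,\mu)}+D(x,\mu).\tag{4}$$
To check this for $0<x<\mu$, put $v=\sqrt{2D/x}$. The increasing function $y-\ln(1+y)$ equals $v^2/2$ at $y=\mu/x-1$. It is at least $v^2/2$ at $y=v+v^2/2$, because $1+v+v^2/2\le e^v$.

Suppose a count $X$ satisfies $\mathbb Ee^{sX}\le\exp(\mu(e^s-1))$ for all real $s$. Chernoff's method gives
$$\Pr(X\le x)\le e^{-D(x,\mu)},\qquad \Pr(X\ge r)\le e^{-(r-\nu)^2/(2r)}\quad\text{for }\mu\le\nu<r.\tag{5}$$

Multinomial counts are negatively associated [14]. Thus, for nonnegative functions $f_k$ that are all nondecreasing or all nonincreasing,
$$\mathbb E\prod_kf_k(n_k)\le\prod_k\mathbb Ef_k(n_k).\tag{6}$$
In our uses, the case $K=\infty$ follows by monotone or bounded convergence. By (6), inequality (5) applies with $\mu=\mathbb EX$ to any sum $X$ of indicators of the separate counts $n_k$ that are monotone in the same direction.

We also use the inequality of Zubkov and Serov [15]. If $N\sim\mathrm{Bin}(n,p)$ with $0<p<1$, and $x$ is an integer with $1\le x<\mu=np$, then
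$$\Pr(N\le x-1)\le\bar\Phi(\sqrt{2H}),\qquad H=x\ln\frac x\mu+(n-x)\ln\frac{n-x}{n-\mu}.\tag{7}$$
Since $\ln y\ge1-1/y$, we have $H\ge D(x,\mu)$.

### A.2 Two lemmas on a single cluster

Let $N\sim\mathrm{Bin}(n,p)$ and $\mu=np$. The first lemma gives a Gaussian tail multiplied by the probability that the cluster is occupied. This factor is what replaces $K$ by $T$.

**Lemma 1.** *Let $w=\sqrt{2D(N+2,\mu)}$. For every $t\ge0$, we have $\Pr(w>t)\le\bar\Phi(t)\Pr(N\ge1)$.*

*Proof.* We may assume $\Pr(w>t)>0$, which forces $0<p<1$. The event is $\{N\le j\}$, where $j\ge0$ is the largest integer with $\sqrt{2D(j+2,\mu)}>t$. In particular, $j+2<\mu$.

Let $F$ be the distribution function of $N$. The probabilities $\Pr(N=i)$ are nondecreasing for $i\le\mu$, so
$$F(j)=F(j+1)-\Pr(N=j+1)\le F(j+1)-\Pr(N=0)\le F(j+1)\Pr(N\ge1).$$
By (7) with $x=j+2$, we have $F(j+1)\le\bar\Phi(t)$. ∎

**Lemma 2.** $\mathbb E(\mu-N)_+\le\mathbb Eg(N)$.

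*Proof.* If $\mu\le1$, the left side is $np(1-p)^n\le\Pr(N=1)\le\mathbb Eg(N)$.

Let $\mu>1$, $j=\lfloor\mu\rfloor$ and $c=1/\sqrt{2\pi}<0.4$. A binomial variable is dominated in convex order by a Poisson variable $X$ with the same mean. Therefore
$$\mathbb E(\mu-N)_+\le\mathbb E(\mu-X)_+=\mu\Pr(X=j)\le\mu\,\frac{e^{-j}j^j}{j!}\le\frac{c\mu}{\sqrt j}.$$
With $N'\sim\mathrm{Bin}(n-1,p)$, Jensen's inequality gives
$$\mathbb E\sqrt N=\mu\,\mathbb E(1+N')^{-1/2}\ge\frac{\mu}{\sqrt{j+2}}.$$
Hence $\mathbb E(\mu-N)_+\le c\,\mathbb E\sqrt N+c\theta$, where $\theta=\mu\big(j^{-1/2}-(j+2)^{-1/2}\big)$.

For $j=1$ we have $\theta\le0.423\mu$. For every $j\ge1$,
$$\theta\le\frac{j+1}{\sqrt{j(j+2)}}\cdot\frac{2}{\sqrt j+\sqrt{j+2}}\le0.846,$$
because both factors decrease in $j$. So $\theta\le0.423\min\{\mu,2\}\le1-e^{-\mu}\le\Pr(N\ge1)$. The middle step uses concavity and $1-e^{-2}>0.846$. It follows that
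$$\mathbb E(\mu-N)_+\le c\,\mathbb E\sqrt N+0.4\Pr(N\ge1)\le\mathbb Eg(N).\qquad∎$$

### A.3 Proof of Theorem 4

Put $\bar T=\mathbb ET=\sum_k\Pr(n_k\ge1)\le\min\{K,n\}$. We construct four events, none of which involves $h$.

*Step 1: the number of occupied clusters.* By (5), $D(T,\bar T)\le\Lambda$ except with probability $\delta/4$. Inequality (4) then gives $\bar T\le T^+$.

*Step 2: the unoccupied clusters.* Let $M=\sum_k\mu_k\mathbf 1\{n_k=0\}$. Since $(1-p_k)^ne^{\mu_k}\le1$, inequality (6) gives
$$\mathbb Ee^M\le\prod_k\big[(1-p_k)^ne^{\mu_k}+\Pr(n_k\ge1)\big]\le e^{\bar T}.$$
Thus $M\le\bar T+\Lambda$ except with probability $\delta/4$.

*Step 3: the ranked deviations.* Let $w_k=\sqrt{2D(n_k+2,\mu_k)}$, which is nonincreasing in $n_k$. Let $t_r=q(\nu_r/\bar T)$ and $Y_r=\sum_k\mathbf 1\{w_k>t_r\}$. Lemma 1 gives $\mathbb EY_r\le\bar T\,\bar\Phi(t_r)\le\nu_r$.

By Markov's inequality, $Y_1=0$ except with probability $\delta/4$. In that case $Y_r=0$ for every $r$ with $\nu_r=\delta/4$. Every other $r$ is at least $6$ and satisfies $(r-\nu_r)^2/(2r)=\Lambda+2\ln r$. For these $r$, inequality (5) gives $\Pr(Y_r\ge r)\le\delta/(4r^2)$, and these probabilities sum to at most $\delta/20$.

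So, except with probability $\delta/4+\delta/20$, we have $Y_r<r$ for all $r$. The $r$-th largest of the numbers $w_k$, $k\in T_S$, is then at most $t_r$. On the event of Step 1, $t_r\le\gamma_r$.

*Step 4: the total deviation.* Let $f_k(x)=(\mu_k-x)_+-g(x)$ and $J=\sum_kf_k(n_k)$. Lemma 2 gives $\mathbb EJ\le0$. All increments $f_k(x+1)-f_k(x)$ lie in $[-2,0]$. Moving one sample to another cluster raises one term by at most $2$ and lowers another by at most $2$, so it changes $J$ by at most $2$. By McDiarmid's inequality, $J\le\sqrt{2n\ln(5/\delta)}$ except with probability $\delta/5$.

*Conclusion.* The failure probabilities sum to $\delta$. Suppose all four events hold, and let $h$ be any model. By (4) with $x=n_k+2$,
$$n\Delta(h)\le\sum_{k\in T_S}\alpha_k\Big(w_k\sqrt{n_k+2}+2+\frac{w_k^2}{2}\Big)+\alpha_0M.$$
Apply the rearrangement inequality separately to the terms in $w_k$ and in $w_k^2$. Steps 1–3 then give $\Delta(h)\le u_{\mathrm{rank}}$. Also $n\Delta(h)\le\alpha_{\max}\sum_k(\mu_k-n_k)_+$, so Step 4 gives $\Delta(h)\le u_{\mathrm{flat}}$. Finally, (3) follows from (1). ∎

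### A.4 Proof of Corollary 1

The rank of a cluster within $\hat T_S$ or $\widetilde T_S$ is at most its rank within $T_S$. Since $\gamma_r$ is nonincreasing, $U(T_S)\le U(\hat T_S)+U(\widetilde T_S)$.

The ratios $r/\nu_r$ and $T^+/T$ are bounded in terms of $\delta$. Hence $\nu_r/T^+\ge r/(c_\delta T)$ for some $c_\delta\ge1$, and $\gamma_r^2\le2\ln(c_\delta T/r)$ for $r\le T$. Using $m!\ge(m/e)^m$, we get $\sum_{r\le m}\gamma_r^2\le2m\lambda$ with $C_\delta=ec_\delta$. The second claim follows by applying the Cauchy–Schwarz inequality to $\sum_r\gamma_rb_r^A$. ∎

### A.5 Proof of Theorem 5

**Lemma 3.** *Let $N$ be Poisson with mean $\mu$, and let $x=e^{-\mu/2}$. Then*
$$\mathbb E\big[e^{D(N,\mu)/2}\mathbf 1\{N=0\}\big]=x,\qquad \mathbb E\big[e^{D(N,\mu)/2}\mathbf 1\{N\ge1\}\big]\le2(1-x).$$

*Proof.* The first identity holds because $D(0,\mu)=\mu$. Let $F$ be the distribution function of $N$. By (5), $e^{D(i,\mu)/2}\le F(i)^{-1/2}$. The second expectation is therefore at most
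$$\sum_{i\ge1}\frac{F(i)-F(i-1)}{\sqrt{F(i)}}\le\int_{F(0)}^1\frac{ds}{\sqrt s}=2(1-x).\qquad∎$$

**Lemma 4.** *With probability at least $1-\delta$, every $\mathcal T$-clustering satisfies $\sum_kD(n_k,\mu_k)\le B$, where the sum includes the unoccupied cluster.*

*Proof. Step 1: reduction to a finite binary tree.* A clustering uses finitely many members of $\mathcal T$. The failure event is thus an increasing union of the failure events for finite subfamilies, and we may assume that $\mathcal T$ is finite.

Add $\mathcal Z$ as a root. Each non-minimal member is partitioned by its maximal proper subsets in $\mathcal T$ and its remaining part, if any. Splitting these parts off one at a time gives a finite binary tree whose nodes include all nonempty members of $\mathcal T$. Each internal node is the disjoint union of its two children.

A *pruning* of a node $v$ is a partition of $v$ into nodes. Given any finite sample, let $N_v$ be its number of points in $v$. Keep $\mu_v=nP(v)$ whatever the size of that sample. Define
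$$e_v=e^{D(N_v,\mu_v)/2}\,16^{-\mathbf 1\{N_v\ge1\}},\qquad W_v=\max_{\Gamma\text{ a pruning of }v}\ \prod_{C\in\Gamma}e_C.$$
Adding a point to the sample cannot increase any $e_C$, so it cannot increase $W_v$.

*Step 2: a sample of Poisson size.* Let the sample size be an independent Poisson variable with mean $n$. Counts in disjoint sets are then independent Poisson variables. With $x_v=e^{-\mu_v/2}$, we prove by induction from the leaves that
$$\mathbb EW_v\le\frac{1+x_v}{2}.\tag{8}$$
For a leaf, Lemma 3 gives $\mathbb EW_v\le x_v+(1-x_v)/8$, which implies (8).

Let $v$ have children $a$ and $b$, so that $W_v=\max\{e_v,W_aW_b\}$. If at most one child is occupied, then $e_v$ and $e_ae_b$ contain the same power of $16$. Subadditivity of $D$ then gives $e_v\le e_ae_b\le W_aW_b$. Using subadditivity also when both children are occupied, we obtain
$$W_v\le W_aW_b+\frac1{16}\,e^{D(N_a,\mu_a)/2}\mathbf 1\{N_a\ge1\}\;e^{D(N_b,\mu_b)/2}\mathbf 1\{N_b\ge1\}.$$
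By independence, the induction hypothesis and Lemma 3,
$$\mathbb EW_v\le\frac{(1+x_a)(1+x_b)}4+\frac{(1-x_a)(1-x_b)}4=\frac{1+x_ax_b}{2}.$$
Since $x_ax_b=x_v$, this proves (8). In particular, $\mathbb EW_{\mathcal Z}\le1$.

*Step 3: a sample of size $n$.* Take both samples as initial segments of one iid sequence. A Poisson variable with integer mean $n$ has median $n$, so it is at most $n$ with probability at least $1/2$. This event is independent of the sequence. On it, $W_{\mathcal Z}$ for the Poisson sample is at least $W_{\mathcal Z}(\mathcal S)$. Hence $\mathbb EW_{\mathcal Z}(\mathcal S)\le2$, and $W_{\mathcal Z}(\mathcal S)\le2/\delta$ with probability at least $1-\delta$.

Extend the occupied sets of any $\mathcal T$-clustering to a pruning of $\mathcal Z$ by adding the leaves they do not cover. These leaves are unoccupied. As $D(0,\mu)=\mu$, their values of $D$ add up to that of the unoccupied cluster. Therefore
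$$\frac12\sum_kD(n_k,\mu_k)-T\ln16\le\ln W_{\mathcal Z}(\mathcal S)\le\ln\frac2\delta.\qquad∎$$

To prove Theorem 5, write $D_k=D(n_k,\mu_k)$. By (4), the Cauchy–Schwarz inequality and Lemma 4,
$$n\Delta(h)\le\sum_k\alpha_k\big(\sqrt{2n_kD_k}+D_k\big)\le\sqrt{2nVB}+\alpha_{\max}B.$$
Almost surely no occupied member of the countable family $\mathcal T$ has probability zero, so (1) applies to every $\mathcal T$-clustering. ∎

### A.6 Proof of Proposition 1

The assumptions give $L\ge\ln80>4.38$ and $\Lambda\le L$.

*Part 1.* We compare the coefficients of $\alpha_k$ and $\alpha_0$ in $nu_{\mathrm{rank}}$ and $nu_3$. Since
$$\bar\Phi(\sqrt{2L})\le\tfrac12e^{-L}=\frac{\delta}{4K}\le\frac{\nu_r}{T^+},$$
every $\gamma_r$ is at most $\sqrt{2L}$. For $n_k\ge1$, the coefficient of $\alpha_k$ is thus at most
$$\sqrt{2L(n_k+2)}+2+L\le\sqrt{2Ln_k}+(\sqrt3-1)\sqrt{2L}+2+L<\sqrt{2Ln_k}+2L.$$
The last expression is its coefficient in $nu_3$.

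The coefficient of $\alpha_0$ is at most $T+\sqrt{2TL}+2L$. In $nu_3$ it is $\sqrt L\sum_{k\in T_S}\sqrt{n_k}+2LT$. For $T\ge2$ the former is smaller because $\sqrt{2T}\le T$ and $T+2L<2LT$. For $T=1$ it is smaller because $1+\sqrt{2L}<2\sqrt L\le\sqrt{nL}$.

*Part 2.* For $x\ge1$ we have $g(x)\le\max\{1,\sqrt{x/2}\}\le\rho(x)$. Also $4\ln(5/\delta)\le9\ln(2/\delta)$. Hence $u_{\mathrm{flat}}\le u_{\mathrm C}$.

*Part 3.* For $K\ge16$ we have $B\le2TL$. Hence $u_5\le\phi(h)\big[2\sqrt{TL/n}+2TL/n\big]\le u_2$. ∎

## Appendix B. Additional results: proof of Theorem 6

Fix a finite partition with all $p_k>0$, and put $X_k=(\mu_k-n_k)/\sqrt{n_k+2}$. As $n\to\infty$, we have $\min_kn_k\to\infty$ in probability. We may therefore assume $T=T^+=K$, $\alpha_0=0$ and $\gamma_r=q(\nu_r/K)$. By the multinomial central limit theorem,
$$(X_k)_k\Rightarrow(G_k-\sqrt{p_k}\,\xi)_k,\qquad \xi=\sum_k\sqrt{p_k}\,G_k\sim N(0,1),\tag{9}$$
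where the $G_k$ are independent standard normal variables. Parenthesized indices denote decreasing order.

**Part (a).** Given $(b_r)$, let the loss on $C_k$ equal $b_r/\sqrt{n_k+2}$ if $X_k$ is positive and has rank $r$, and let it be zero otherwise. Then $b_r^{T_S}\le b_r$ and
$$n\big(\mathcal R(h)-\hat{\mathcal R}_{\mathcal S}(h)\big)=\sum_rb_r\,(X_{(r)})_+.$$
Put $\Gamma_m=\sum_{r\le m}\gamma_r$. By summation by parts, the first inequality of (a) holds for all $(b_r)$ at once provided that
$$\sum_{r\le m}(X_{(r)})_+>(1-\eta)\Gamma_m\quad\text{for all }m\le K.\tag{10}$$
This condition defines an open set. It is thus enough to show that the limit vector in (9) satisfies it with probability tending to one as $K\to\infty$, uniformly in $(p_k)$.

As $K\to\infty$, we have $\gamma_1\to\infty$. Since $\gamma_r$ is nonincreasing and $\nu_r\le r$,
$$\frac{\Gamma_m}{m}\ge\frac1K\sum_{r\le K}q\Big(\frac rK\Big)\longrightarrow\int_0^1q(x)\,dx=\frac1{\sqrt{2\pi}}.$$
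So $\Gamma_m\ge\max\{\gamma_1,m/3\}$ for large $K$. It follows that
$$\max_{m\le K}\frac{y_m}{\Gamma_m}\to0\quad\text{for every fixed nonnegative sequence }y_m=o(m).\tag{11}$$

The left side of (10) equals $\max_{|A|\le m}\sum_{k\in A}X_k$. The terms $\sqrt{p_k}\,\xi$ in (9) change this quantity by at most $|\xi|\sqrt m$. By (11), this change is negligible in probability, uniformly in $(p_k)$. It remains to treat the vector $(G_k)$.

Let $\tau_r$ be the partial sums of iid standard exponential variables. The vector $((G_{(r)})_+)_{r\le K}$ has the law of $(q(\tau_r/\tau_{K+1}))_{r\le K}$. The Gaussian Mills ratio is at most $\sqrt{\pi/2}$ on $[0,\infty)$, so $|q(x)-q(y)|\le\sqrt{\pi/2}\,|\ln(x/y)|$. Consequently,
$$\sum_{r\le m}\Big|q\Big(\frac{\tau_r}{\tau_{K+1}}\Big)-\gamma_r\Big|\le\sqrt{\frac\pi2}\,\Big[\sum_{r\le m}\Big|\ln\frac{\tau_r}{\nu_r}\Big|+m\Big|\ln\frac{\tau_{K+1}}K\Big|\Big].$$
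Almost surely, $\tau_r/\nu_r\to1$ and $\tau_{K+1}/K\to1$. By (11) and $\Gamma_m\ge m/3$, the right side is $o(\Gamma_m)$ uniformly in $m\le K$. This proves that (10) has probability at least $1-\eta/2$ for $K\ge K_0$ and all large $n$.

For the second inequality, the loss constructed above satisfies
$$nu_4\le\sum_r\gamma_rb_r+\frac{K(2+\gamma_1^2/2)\,b_1}{\sqrt{\min_kn_k}},\qquad\text{while}\qquad\sum_r\gamma_rb_r\ge\gamma_1b_1.$$
For fixed large $K$ we have $\gamma_1>0$. The second summand is therefore negligible relative to the first as $n\to\infty$, uniformly in $(b_r)$.

**Part (b).** Apply (9) to the $K'=2^{T-1}$ dyadic intervals of length $1/K'$. Let $I$ be the interval with the largest $X_k$, let $n_I$ be its count, and let the loss be the indicator of $I$.

The interval $I$ and the $T-1$ siblings along its path to the root partition $[0,1)$. With probability tending to one they are all occupied, and then they form a $\mathcal T$-clustering with $V=n_I/n$. As $n\to\infty$,
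$$\frac{n(\mathcal R(h)-\hat{\mathcal R}_{\mathcal S}(h))}{\sqrt{n_I}}\Rightarrow\max_{k\le K'}G_k-\frac{\xi}{\sqrt{K'}},\qquad
\frac{nu_5}{\sqrt{n_I}}\to\sqrt{2B},\qquad
\frac{nu_3}{\sqrt{n_I}}\to\sqrt{2\ln\frac{2T}\delta}.$$
Divide the three limits by $\sqrt{2T\ln2}$ and let $T\to\infty$. They tend to $1$ (in probability), $\sqrt8$ and $0$, respectively. Since $\sqrt8<3$, the claim follows. ∎
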